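# Limits of Bandit Task Allocation in Fog Computing: Tight $T^{4/7}$ and $T^{3/5}$ Worst-Case Bounds on Best-Response Regret

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cheng and Maghsudi model task allocation among fog nodes as a proportional allocation game with noisy bandit feedback. Their regret compares each action with the best response in the same round. We determine the minimax order of this regret over $T$ rounds, for fixed numbers of nodes (at least two) and tasks, with unknown node parameters in fixed ranges. If the range of net costs contains $[0,1]$, the order is $T^{4/7}$ up to logarithmic factors. For every other range, regret $\tilde O(\sqrt T)$ is achievable. If each node must also split one unit of capacity among $M\ge2$ tasks, and the range of net costs contains $[0,M]$, the order is $T^{3/5}$ up to logarithmic factors. The lower bounds hold even for a central controller that sees every observation. The upper bounds are attained by a distributed strategy in which nodes observe only their own total utility and signal through their requests.

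## I. Introduction

Fog computing moves offloaded work to devices near the user. These devices have different owners and abilities, and they often learn what a task is worth to them only by performing it. Cheng and Maghsudi [1] describe this situation as a repeated game. Each node requests a fraction of each task, the tasks are divided in proportion to the requests, and each node observes a noisy value of its utility.

Equation (7) of [1] compares a node's utility in every round with that of its best response in that round. We call the resulting quantity the *best-response regret*. Summed over the nodes, it is the cumulative Nash gap of the profiles actually played. The paper [1] states regret bounds of $\tilde O(T^{3/4})$ and $\tilde O(T^{5/6})$ for two strategies. It leaves better bounds, and constraints on the work a node can perform, for future research.

The utilities are concave in a node's own request and depend on only three parameters per node and task. One would therefore expect the optimal regret to be of order $\sqrt T$. We show that this fails in general, because a node's exploration creates regret for its rivals. With the numbers of nodes and tasks fixed, our contributions are as follows.

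- In the game of [1], suppose that the efficiency indices are unknown and the net costs can take every value in $[0,1]$. Then every strategy has worst-case regret $\Omega(T^{4/7})$, even with central control.
- Suppose that each node splits a unit capacity among $M\geq2$ tasks and the net costs can take every value in $[0,M]$. Then the lower bound rises to $\Omega(T^{3/5})$.
- Both bounds follow from a trade-off between one node and the system. Under the same assumptions, guaranteeing regret $O(\sqrt T)$ to one node forces worst-case total regret $\Omega(T^{2/3})$.
- A distributed strategy matches the $T^{4/7}$ and $T^{3/5}$ bounds up to a factor $\log^2T$. In the game of [1], the assumption on net costs is also necessary: when it fails, regret $O(\sqrt T\log T)$ is achievable.

The appendix of [1] analyzes the weaker regret against a fixed action. For that notion, general convex bandit methods give $\tilde O(\sqrt T)$ [2]. All our results concern the regret as defined in equation (7) of [1].

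**Section II** reviews earlier work. **Sections III** and **IV** give the model and the problem. **Section V** presents the lower bounds and **Section VI** the matching strategy. **Section VII** concludes, and the proofs are in the Appendix.

## II. Related Work

Proportional allocation goes back to Kelly [3]. Johari and Tsitsiklis [4] bound its inefficiency, and their worst case, like ours, has one large bidder facing small rivals. Even-Dar *et al.* [5] prove convergence of time-averaged no-regret play for linear valuations. Ben Mazziane *et al.* [6] prove convergence of gradient and best-response dynamics for logarithmic valuations, with bids bounded away from zero.

For bandit feedback in smooth, strongly monotone games, Ba *et al.* [7] obtain regret $\tilde O(\sqrt T)$ and last-iterate convergence rate $\tilde O(T^{-1/2})$. These rates match Shamir's single-agent lower bounds [8]. We borrow from [8] the idea of bounding the information a learner gathers by the regret it pays. In our instances, however, the regret that pays for information and the regret caused by ignorance have different curvatures. This produces exponents above $1/2$.

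Fiegel *et al.* [9] show that convergence and exploration conflict in zero-sum matrix games, and derive last-iterate rates slower than $T^{-1/2}$. Their bound is for uncoupled learners, and the obstruction disappears when the opponent's actions are observed [10]. Abe *et al.* [11] prove a $\sqrt T$ lower bound on the cumulative duality gap in matrix games. Foster *et al.* [12] relate equilibrium learning to partial monitoring. In that setting Lattimore [13] constructs examples with every exponent in $[1/2,1]$, as well as a $4/7$ example for Rustichini's regret. We know of no earlier lower bound above $\sqrt T$ for proportional allocation games.

Our strategy uses two known devices: exploration around a logarithmic-barrier solution [14], and communication through actions [15].

## III. System Model

There are $K\ge2$ nodes and $M\ge1$ tasks. Node $k$ submits a request vector $x_k$ from an action set, and $X=(x_1,\dots,x_K)$ is the profile. We consider two action sets:

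- the **cube** $[0,1]^M$, which is the model of [1];
- the **simplex** $\{x\ge0:\sum_m x_m\le1\}$ with $M\ge2$, which adds a capacity constraint.

Let $S_m=\sum_kx_{km}$ be the total request for task $m$, and let $s_{km}=S_m-x_{km}$. Node $k$ receives the share $a_{km}=x_{km}/S_m$, which is zero if $S_m=0$. Put
$$v_\rho(a)=\rho(1-e^{-a/\rho}),\qquad f_\rho(x,s)=v_\rho\Big(\frac{x}{x+s}\Big),\qquad f_\rho(0,0)=0 .$$
The utility of node $k$ is
$$u_k(X)=\sum_m\big[f_{\rho_{km}}(x_{km},s_{km})+\epsilon_{km}s_{km}-c_{km}x_{km}\big],\qquad c_{km}=\kappa_{km}-\epsilon_{km}. \tag{1}$$
Here $\rho_{km}$, $\epsilon_{km}$ and $\kappa_{km}$ are the efficiency, power and cost indices. This is the utility in equation (6) of [1] and in its proofs. Equation (5) there prints the power term differently.

An *instance* $\theta$ is a choice of all indices from fixed compact intervals, with $0<\rho_{\min}<\rho_{\max}$ and $\epsilon_{km},\kappa_{km}\ge0$. The *net costs* $c_{km}$ then range over
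$$[c_{\min},c_{\max}]=[\kappa_{\min}-\epsilon_{\max},\ \kappa_{\max}-\epsilon_{\min}].$$
Net costs may vanish, as one does in the first experiment of [1].

Write $\phi_\rho(a)=(1-a)e^{-a/\rho}$. When $S_m>0$, the *slope* of node $k$ on task $m$ is
$$g_{km}(X)=\frac{\partial u_k}{\partial x_{km}}=\frac{\phi_{\rho_{km}}(a_{km})}{S_m}-c_{km}. \tag{2}$$

Throughout, the constant $C$ and the constants implicit in $O,\Omega,\lesssim,\gtrsim,\asymp$ depend only on $K$, $M$ and the index intervals. Norms are Euclidean, and $\mathbf e_m$ is the $m$th unit vector.

## IV. Problem Formulation

In round $t=1,\dots,T$, the nodes play $X^t$, and node $k$ observes $u_k(X^t)$ plus independent $N(0,1)$ noise. The horizon and the index intervals are known, but the instance is not. Define the *gaps*
$$G_k(X)=\sup_{x'}u_k(x',X_{-k})-u_k(X),\qquad G=\sum_kG_k,$$
and the best-response regrets
$$R_k=\mathbb E\sum_{t=1}^TG_k(X^t),\qquad R=\sum_kR_k .$$
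A superscript $\theta$ indicates the instance. Gaps are bounded by a constant.

A *centralized* strategy chooses $X^t$, possibly at random, from all past profiles and observations. In a *distributed* strategy, each node uses only its label $k$ and its own past requests and observations. Every distributed strategy is a centralized one.

**Definition 1.** The cost range is *wide* if $[c_{\min},c_{\max}]$ contains $[0,1]$ in the cube model, or $[0,M]$ in the simplex model.

For example, $\epsilon_{km}\in[0.1,0.2]$ and $\kappa_{km}\in[0.2,1.1]$ give a wide range for the cube. So does $\epsilon_{km},\kappa_{km}\in[0,1]$.

In the cube, each gap is a sum of nonnegative per-task gaps, and each task is a copy of the simplex model with $M=1$. We therefore state all constructions for the simplex with $M\ge1$, where the case $M=1$ represents one task of the cube.

## V. Regret Lower Bounds

### A. The Hard Instances

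Assume that the cost range is wide. Give every node the efficiency index $\rho=(\rho_{\min}+\rho_{\max})/2$ on every task, and write $\phi=\phi_\rho$. For small $\eta>0$, let $\alpha=\eta/(K-1)$ and
$$S^*=\begin{cases}\phi(\alpha),&M=1,\\ 1/(M(1-\eta)),&M\ge2.\end{cases}$$
For every task $m$ and every $j\ge2$, set
$$x^*_{1m}=(1-\eta)S^*,\quad x^*_{jm}=\alpha S^*,\quad c_{1m}=\frac{\phi(1-\eta)}{S^*},\quad c_{jm}=\frac{\phi(\alpha)}{S^*}.$$
These net costs lie in $(0,M]$. Let $\theta_\eta$ be any instance with these net costs and efficiency indices.

All slopes vanish at $X^*$, so $X^*$ is a Nash equilibrium. Node 1 holds the share $1-\eta$ of each task. If $M=1$, then $\eta\le1-x_1^*\lesssim\eta$. If $M\ge2$, node 1 uses its whole capacity.

The curvature of node 1's utility near $X^*$ is only of order $\eta$. Nevertheless, the total gap grows at a rate that does not depend on $\eta$.

**Lemma 1.** For all sufficiently small $\eta$ and all profiles $X$,
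$$G^{\theta_\eta}(X)\gtrsim\|X-X^*\|^2 .$$
In particular, $X^*$ is the unique Nash equilibrium of $\theta_\eta$.

*Proof.* See Appendix B.

The next lemma provides a second instance that looks identical at $X^*$ but requires a different request from node 1.

**Lemma 2.** Let $\eta$ be sufficiently small and $\theta=\theta_\eta$. Let $0<\Delta\le\eta^2$ if $M=1$, and $0<\Delta\le\eta$ if $M\ge2$. There is an instance $\theta'$, differing from $\theta$ only in node 1's indices on task 1, such that:

1. $|u_1^{\theta'}(X)-u_1^\theta(X)|\lesssim\Delta\|X-X^*\|$ for all $X$;
2. $G_1^\theta(X)+G_1^{\theta'}(X)\gtrsim\Delta^2/\eta$ whenever $\|X-X^*\|\le\eta/2$.

*Proof.* See Appendix C.

### B. Regret Analysis

By the two lemmas, telling $\theta$ from $\theta'$ costs total regret of order $\Delta^{-2}$. Without that information, node 1 loses order $\Delta^2/\eta$ per round near $X^*$, and staying away from $X^*$ costs order $\eta^2$ per round. Balancing these terms gives the following trade-off.

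**Proposition 1.** Assume that the cost range is wide. Let $T$ be sufficiently large and $\sqrt T\le B\le T^{2/3}$. If a centralized strategy has $R\le B$ on every instance, then on some instance
$$R_1\gtrsim T\,B^{-3/4}\quad\text{(cube)},\qquad R_1\gtrsim (T/B)^{3/2}\quad\text{(simplex)}.$$

*Proof.* See Appendix D.

**Proposition 2.** Assume that the cost range is wide. Every centralized strategy satisfies
$$\sup_\theta R^\theta=\Omega(T^{4/7})\quad\text{(cube)},\qquad \sup_\theta R^\theta=\Omega(T^{3/5})\quad\text{(simplex)}.$$
In both models, if $\sup_\theta R_1^\theta\le A\sqrt T$ for a constant $A$, then $\sup_\theta R^\theta=\Omega(T^{2/3})$, with a constant that also depends on $A$.

*Proof.* Apply Proposition 1 with $B=\beta T^{4/7}$ in the cube and $B=\beta T^{3/5}$ in the simplex. For a small constant $\beta$, its conclusion contradicts $R_1\le R\le B$. For the last claim, take $B=\beta T^{2/3}$ with $\beta$ small in terms of $A$. ∎

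**Remark 1.** The hard instances depend on $T$, as is usual for minimax bounds. Their equilibrium totals are close to $1/M$, far from the singularity of the allocation rule at zero. The proof is unchanged if nodes observe a separate noisy utility for each task.

## VI. A Matching Distributed Strategy

Set
$$\mu=T^{-3/7}\ \text{(cube)},\qquad \mu=T^{-2/5}\ \text{(simplex)},$$
and
$$B=T\mu,\qquad W_0=B^{-1/2},\qquad \sigma=W_0^2/\mu .$$
Thus $\mu$ is the target gap per round and $B$ is the target regret. We have $W_0^2\le\mu$. Also $\sigma=T^{-1/7}$ in the cube and $\sigma=T^{-1/5}$ in the simplex.

### A. Barrier Equilibria and Probes

Treat unused capacity as coordinate $0$, with $x_{k0}=1-\sum_mx_{km}$, $c_{k0}=g_{k0}=0$ and $\mathbf e_0=0$.

The nodes share estimates $\hat\rho_{km}\in[\rho_{\min},\rho_{\max}]$. For each node $k$ and each pair of coordinates $i\ne p$, they also share an interval for $c_{kp}-c_{ki}$ of length $W_{k,ip}=W_{k,pi}\le W_0$. This state is *valid* if every interval contains the true value and $|\hat\rho_{km}-\rho_{km}|\le W_0$ for all $k,m$.

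Choose net costs $\hat c_{km}\in[c_{\min},c_{\max}]$ that are consistent with all the intervals. Let $\hat g$ denote the slopes (2) of the estimated game.

**Lemma 3.** There is a profile $X$, called a *barrier equilibrium*, such that
$$\hat g_{km}(X)=\lambda_k-\frac{\mu}{x_{km}},\qquad \lambda_k:=\frac{\mu}{x_{k0}}, \tag{3}$$
for all $k,m$. It satisfies $x_{ki}\gtrsim\mu$ for all $k,i$, and $S_m\ge S_0$ for a constant $S_0>0$.

*Proof.* See Appendix E.

At a barrier equilibrium we define *risks*, which bound the gap caused by estimation error. We also define a *probe* $(k,i,p,\ell)$, which moves an amount $\ell$ of node $k$'s capacity from coordinate $i$ to coordinate $p$.

- **Case $M=1$.** Write $z_k=x_{k0}$, $s_k=s_{k1}$ and $W_k=W_{k,01}$. The risk of node $k$ is $W_k$ if both $W_k>\mu/z_k$ and $W_k^2>\mu s_k$, and is zero otherwise. Its probe is $(k,0,1,z_k)$, which raises the request to 1.
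- **Case $M\ge2$.** Put $q_{k0}=\lambda_k$ and $q_{km}=s_{km}$. Let $p=p(k)$ minimize $q_{ki}$ over $i$. For $i\ne p$, the risk of $(k,i)$ is $W_{k,ip}^2/q_{ki}$. Its probe is $(k,i,p,\ell)$ with $\ell=\beta\min\{1,\mu/q_{ki}\}$, where $\beta>0$ is a small constant.

Let $P$ be the largest risk. In the cube, we apply the case $M=1$ to each task and take the largest risk over all tasks.

**Lemma 4.** Let $T$ be sufficiently large and the state valid. Then $G(X)\lesssim\mu+P$.

If $P>\mu$, let $(k,i,p,\ell)$ be the probe of a largest risk, let $X'$ be the resulting profile, and put $W=W_{k,ip}$. Then:

1. $X'$ is feasible and has all totals at least $S_0/2$;
2. $W\gtrsim\mu$, and $s_{km}\le W^2/\mu$ on each task $m$ changed by the probe;
3. $G(X)+G(X')\lesssim B\,\ell^2W^2$.

*Proof.* See Appendix F.

### B. Barrier Equilibrium with Probing

A node can send a bit to another node as follows. On task 1, the receiver requests $\tau^2$ and the sender requests $0$ or $\tau$. All other requests are zero. The receiver's mean utility is then $v_\rho(1)-O(\tau^2)$ or $O(\tau)$, respectively. For a small constant $\tau$, a fixed threshold separates the two cases, and $O(\log T)$ repetitions give error probability at most $T^{-2}$.

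To *broadcast* a number, a node clips it to its known range, rounds it to a multiple of $1/T$, and sends its bits to each other node in turn.

> **Algorithm 1: Barrier Equilibrium with Probing (BEP)**
>
> **Phase I**
> 1. For each $(k,m)$ in turn, node $k$ requests $1/2$ and then $1$ of task $m$, each for $\lceil CB\log T\rceil$ rounds. All other requests are zero.
> 2. Each node broadcasts estimates of its efficiency indices and net costs. All intervals are initialized with length $W_0$.
>
> **Phase II** (repeat until round $T$)
>
> 3. All nodes choose $\hat c$ and a barrier equilibrium $X$ by the same deterministic rule.
> 4. If $P\le\mu$, play $X$ in all remaining rounds.
> 5. Otherwise, take the probe of a largest risk, breaking ties by a common rule. Play $X$ and $X'$ for $\lceil C\log T/(\ell W)^2\rceil$ rounds each.
> 6. Node $k$ broadcasts a new estimate of $c_{kp}-c_{ki}$. The corresponding interval is replaced by one of length $W/2$ centered at this estimate.

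A node that detects an inconsistent state requests zero from then on.

*1) Complexity:* While the state is valid, BEP stores $O(1)$ numbers per node, selects $O(\log T)$ barrier equilibria and spends $O(\log^3T)$ rounds on signaling. We do not claim that the equilibria can be computed in time polynomial in $K$ and $M$.

*2) Regret Analysis:* The upper bounds need no assumption on the cost range.

**Proposition 3.** On every instance, BEP has regret
$$R=O(T^{4/7}\log^2T)\quad\text{(cube)},\qquad R=O(T^{3/5}\log^2T)\quad\text{(simplex)}.$$

*Proof.* See Appendix G.

**Proposition 4.** In the cube model, suppose that the cost range is not wide. Run Phase I with $\mu=T^{-1/2}$, and then play a barrier equilibrium in all remaining rounds. On every instance, this gives $R=O(\sqrt T\log T)$.

*Proof.* See Appendix H.

**Remark 2.** BEP serves to show that the lower bounds are tight. It assumes that all nodes follow it, and its signaling reveals their estimates. It therefore does not offer the privacy that [1] seeks.

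## VII. Conclusion

For a wide cost range, the best-response regret of the task allocation game can be reduced to $T^{4/7}$, up to logarithmic factors, and no further. Under a capacity constraint, the corresponding exponent is $3/5$. The obstacle is a dominant node that is nearly indifferent about its own request, while its rivals are sensitive to that request. The optimal dependence on $K$ and $M$ remains open, as does the question of whether these rates can be reached without signaling.

## VIII. Appendix

### A. Auxiliary Facts

With $S=x+s>0$ and $a=x/S$, differentiation gives
$$\partial_xf_\rho=e^{-a/\rho}\frac{s}{S^2},\qquad -\partial_x^2f_\rho=e^{-a/\rho}\Big(\frac{2s}{S^3}+\frac{s^2}{\rho S^4}\Big),\qquad \partial_s\partial_xf_\rho=-\frac{\phi_\rho(a)+a\phi_\rho'(a)}{S^2}.$$
We use the following facts.

- **(F1)** We have $0\le f_\rho\le1$ and $f_\rho(0,s)=0$, and $f_\rho(\cdot,s)$ is concave. For $s>0$, we have $-\partial_x^2f_\rho\ge2\gamma s$, where $\gamma=e^{-1/\rho_{\min}}/K^3$.
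- **(F2)** If $S\gtrsim1$, then $|\partial_xf_\rho|$, $|\partial_x^2f_\rho|$ and $|\partial_\rho\partial_xf_\rho|$ are $O(s)$, and $|\partial_s\partial_xf_\rho|=O(1)$.
- **(F3)** For $a\ge1/2$, we have $\partial_\rho v_\rho(a)=1-(1+a/\rho)e^{-a/\rho}\asymp1$.

Suppose that all $s_{km}>0$, and let $\lambda\ge0$. Every feasible change $(t_m)$ of node $k$'s request has $\sum_mt_m\le x_{k0}$. Hence (F1) gives
$$G_k(X)\le\lambda x_{k0}+\sum_m\ \sup_{-x_{km}\le t\le1-x_{km}}\big[(g_{km}-\lambda)t-\gamma s_{km}t^2\big]. \tag{4}$$

Finally, let $\mathbb P_\theta$ be the law of the whole history under a given strategy. If $\theta$ and $\theta'$ differ only in the utility of node 1, the chain rule for relative entropy gives
$$\mathrm{KL}(\mathbb P_\theta,\mathbb P_{\theta'})=\tfrac12\,\mathbb E_\theta\sum_t\big(u_1^{\theta'}(X^t)-u_1^\theta(X^t)\big)^2. \tag{5}$$
By Pinsker's inequality, the total variation distance is at most $\sqrt{\mathrm{KL}/2}$.

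### B. Proof of Lemma 1

Suppose that the lemma is false. Then there is a sequence of pairs $(\eta,X)$ with $\eta\to0$ and $G(X)=o(D^2)$, where $D=\|X-X^*\|>0$. All limits below are taken along this sequence or a subsequence. Since $D$ is bounded, $G(X)\to0$.

The net costs tend to $0$ for node 1 and to $M$ for its rivals. Also $X^*\to X^0$, where $x^0_{1m}=1/M$ and $x^0_{jm}=0$ for $j\ge2$.

*Step 1: $X\to X^0$.* Let $\bar X$ be a limit point.

Suppose that $S_m\to0$ for some task $m$. Some node $k$ has share at most $1/2$ on this task. Let it move to $(1-\tau)x_k+\tau\mathbf e_m$ for a fixed $\tau>0$. Its reward on task $m$ rises by at least $v_\rho(1)-v_\rho(1/2)-o(1)$. By (F1), it loses at most $\tau$ of reward on each other task, and its cost rises by at most $M\tau$. For small $\tau$, this contradicts $G(X)\to0$. So all totals at $\bar X$ are positive.

By continuity, in the limiting game no node gains at $\bar X$ by moving to an action with positive coordinates. Hence the first-order conditions hold at $\bar X$. We now show that they force $\bar X=X^0$.

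If a rival $j\ge2$ has $\bar x_{jm}>0$, then $g_{jm}\ge0$, so $S_m\le\phi(a_{jm})/M<1/M$. Thus all requests of rivals are below $1/M$, and their capacities are slack. It follows that $g_{jm}\le0$ for all $j\geq2$ and all $m$. On a task with $s_{1m}=0$, this gives $\bar x_{1m}\ge1/M$.

Suppose that $s_{1m}>0$ for some $m$. Then $\bar x_{1m}<1/M$ and $g_{1m}>0$, so node 1 uses its whole capacity. Some other task $m'$ must then have $\bar x_{1m'}>1/M$, which is already impossible if $M=1$. On that task $s_{1m'}=0$, so $g_{1m'}=0$. Moving capacity from $m'$ to $m$ is profitable, a contradiction.

Hence all rivals request zero and $\bar X=X^0$. In particular, $D\to0$.

*Step 2: the rivals' displacements are $o(D)$.* Let $x_k+d$ be feasible with $\|d\|=O(D)$. By (F2), for every $\tau\in(0,1]$,
$$G(X)\ge\tau\langle g_k(X),d\rangle-C\tau^2D^2.$$
Taking $\tau=\sqrt{G(X)}/D$, or letting $\tau\downarrow0$ if $G(X)=0$, we obtain
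$$\langle g_k(X),d\rangle\le o(D^2). \tag{6}$$

Put $\xi=x_1-x_1^*$, $\omega_j=x_j-x_j^*$ and $\omega=\sum_{j\ge2}\omega_j$. The slopes vanish at $X^*$. Their derivatives do not depend on $\eta$ and are continuous at $X^0$. Therefore
$$g_1(X)=M^2e^{-1/\rho}\,\omega+o(D),\qquad g_j(X)=-M^2\big(\xi+\omega+(1+\tfrac1\rho)\omega_j\big)+o(D).$$
Apply (6) with $d=x_k^*-x_k$ to each node. This gives
$$-\langle\omega,\xi\rangle\le o(D^2),\qquad \big\langle\xi+\omega+(1+\tfrac1\rho)\omega_j,\ \omega_j\big\rangle\le o(D^2)\quad(j\ge2).$$
Adding these inequalities cancels the terms in $\xi$ and leaves
$$\|\omega\|^2+(1+\tfrac1\rho)\sum_{j\ge2}\|\omega_j\|^2\le o(D^2).$$
Thus $\omega_j=o(D)$ for all $j\geq2$. Consequently $\|\xi\|=(1-o(1))D$ and $g_2(X)=-M^2\xi+o(D)$.

*Step 3: node 2 has a profitable deviation.* Suppose that $M\ge2$. Node 1 uses its whole capacity at $X^*$, so $\sum_m\xi_m\le0$. The vector $\xi^-=\max\{-\xi,0\}$ therefore has norm $\gtrsim D$. The change $d=\xi^-$ is feasible for node 2, and
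$$\langle g_2,d\rangle=M^2\|\xi^-\|^2+o(D^2).$$
This contradicts (6).

Suppose that $M=1$. Then $\xi\le1-x_1^*\lesssim\eta\lesssim x_2^*$. For a small constant $\beta>0$, the request $x_2^*-\beta\xi$ is therefore feasible. With $d=-\omega_2-\beta\xi$, we get $g_2d=\beta\xi^2+o(D^2)$, which again contradicts (6). ∎

### C. Proof of Lemma 2

Raise $c_{11}$ by $\Delta$. Since $c_{11}\asymp\eta$ and $c_{\max}\geq1$, this can be done within the index intervals by changing each of $\epsilon_{11},\kappa_{11}$ by at most $\Delta$. The value $u_1(X^*)$ changes by $O(\Delta)$. By (F3), we can restore it by replacing $\rho_{11}=\rho$ with an admissible $\rho'=\rho+O(\Delta)$. This defines $\theta'$.

The difference
$$u_1^{\theta'}(X)-u_1^\theta(X)=(v_{\rho'}-v_\rho)(a_{11})+(\epsilon'_{11}-\epsilon_{11})s_{11}-\Delta x_{11}$$
vanishes at $X^*$ and is $O(\Delta)$-Lipschitz in $(a_{11},s_{11},x_{11})$. Since $S^*\asymp1$ and shares lie in $[0,1]$, we have $|a_{11}-a^*_{11}|\lesssim\|X-X^*\|$ for every $X$. This proves claim 1.

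Now let $\|X-X^*\|\le\eta/2$, so that $s_{1m}\lesssim\eta$ for all $m$. If $M=1$, put $d=\mathbf e_1$ and $\ell_0=\eta/2$. If $M\ge2$, put $d=\mathbf e_1-\mathbf e_2$ and $\ell_0=1/(4M)$. For $0\le\ell\le\ell_0$, both requests $x_1\pm\ell d$ are feasible and keep the totals bounded away from zero.

By (F2),
$$\langle g_1^\theta(X)-g_1^{\theta'}(X),d\rangle=\Delta+O(\eta\Delta)\ge\Delta/2 .$$
Use the deviation $+\ell d$ in $\theta$ and the deviation $-\ell d$ in $\theta'$. Taylor's formula and (F2) give
$$G_1^\theta(X)+G_1^{\theta'}(X)\ge\ell\Delta/2-C\eta\ell^2.$$
Take $\ell=\beta\Delta/\eta$ for a small constant $\beta$. The assumption on $\Delta$ ensures that $\ell\le\ell_0$, and claim 2 follows. ∎

### D. Proof of Proposition 1

In the cube, use the construction with $M=1$ on task 1, and give the other tasks the same indices in both instances. Those tasks add nonnegative gaps and contribute nothing to (5), so we may ignore them.

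For a small constant $\beta\le1$ and a large constant $C_1\ge1$, set
$$\Delta=\beta B^{-1/2},\qquad \eta=\begin{cases}C_1B^{-1/4},&M=1,\\ C_1\sqrt{B/T},&M\ge2.\end{cases}$$
Since $\sqrt T\le B\le T^{2/3}$, Lemmas 1 and 2 apply for large $T$, and $\eta^2\ge C_1^2B/T$.

By (5), claim 1 of Lemma 2 and Lemma 1,
$$\mathrm{KL}(\mathbb P_\theta,\mathbb P_{\theta'})\lesssim\Delta^2\,\mathbb E_\theta\sum_t\|X^t-X^*\|^2\lesssim\Delta^2R^\theta\le\beta^2 .$$
Choose $\beta$ so that the total variation distance is at most $1/4$.

Let $Y$ be the profile played in an independent, uniformly random round. Lemma 1 and Markov's inequality give
$$\mathbb P_\theta\big(\|Y-X^*\|>\eta/2\big)\lesssim\frac{B}{T\eta^2}\le C_1^{-2}.$$
Choose $C_1$ so that this probability is at most $1/4$.

By claim 2 of Lemma 2, there is $\zeta\asymp\Delta^2/\eta$ such that $\|Y-X^*\|\le\eta/2$ implies $G_1^\theta(Y)\ge\zeta$ or $G_1^{\theta'}(Y)\ge\zeta$. Hence
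$$\mathbb P_\theta\big(G_1^\theta(Y)\ge\zeta\big)+\mathbb P_{\theta'}\big(G_1^{\theta'}(Y)\ge\zeta\big)\ge\tfrac34-\tfrac14=\tfrac12 .$$
Thus $R_1^\theta+R_1^{\theta'}\ge T\zeta/2\gtrsim T\Delta^2/\eta$. This is of order $TB^{-3/4}$ if $M=1$, and of order $(T/B)^{3/2}$ if $M\ge2$. ∎

### E. Proof of Lemma 3

Fix positive requests of the other nodes. The estimated utility of node $k$ plus $\mu\sum_{i=0}^M\log x_{ki}$ has a unique maximizer. It is interior, depends continuously on the other requests, and satisfies (3).

Since $0\le x\,\partial_xf_\rho\le1$, multiplying (3) by $x_{km}$ and summing gives
$$\lambda_k=(M+1)\mu+\sum_mx_{km}\hat g_{km}\le C .$$
Since $\hat g_{km}\ge-c_{\max}$, we also have $\mu/x_{km}=\lambda_k-\hat g_{km}\le C$. So the joint maximizer map sends the compact convex set $\{X:x_{ki}\ge\mu/C\text{ for all }k,i\}$ into itself. Brouwer's theorem gives a fixed point.

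On each task $m$, some node $k$ has share at most $1/2$. For this node, (2) and (3) give
$$\phi_{\rho_{\min}}(1/2)/S_m\le\hat c_{km}+\lambda_k\le C.$$
Hence $S_m\ge S_0$ for a constant $S_0>0$. ∎

### F. Proof of Lemma 4

Put $\delta_{ki}=\hat c_{ki}-c_{ki}$, with $\delta_{k0}=0$. Validity gives $|\delta_{ki}-\delta_{kp}|\le W_{k,ip}$. By (3) and (F2), the true slopes are
$$g_{ki}=\lambda_k-\frac{\mu}{x_{ki}}+\delta_{ki}+r_{ki},\qquad r_{k0}=0,\quad |r_{km}|\lesssim W_0s_{km}. \tag{7}$$
We repeatedly use $ht-\frac{\gamma}{4}st^2\le h^2/(\gamma s)$. In particular, the term $r_{km}$ contributes $O(W_0^2)=O(\mu)$ to (4).

**Case $M=1$.** We drop the task index.

*The gap at $X$.* Use (4) with $\lambda=0$, so that $t\in[-x_k,z_k]$. The term $-\mu/x_k$ in (7) contributes at most $\mu$. For the term $\mu/z_k+\delta_k$, there are three possibilities.

- If $W_k\le\mu/z_k$, it lies in $[0,2\mu/z_k]$ and contributes at most $2\mu$.
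- If $W_k^2\le\mu s_k$, it contributes at most $\mu+O(W_k^2/s_k)=O(\mu)$.
- Otherwise, it contributes at most $\mu+W_k\le\mu+P$.

So the right side of (4) is $O(\mu+P)$ for every node.

*The probe.* Let $P=W=W_k>\mu$, and write $z=z_k$ and $s=s_k$. Then
$$z>\mu/W\ge\mu/W_0,\qquad s<W^2/\mu\le\sigma.$$
Claims 1 and 2 follow, and $x_k\ge S_0/2$ for large $T$.

The gap of node $k$ increases by exactly $u_k(X)-u_k(X')$. By (7) and (F2), this is at most
$$z(\mu/x_k+W+Cs)\lesssim W+sz .$$

Now consider a rival $j$. Its share stays below $\sigma/S_0$ along the probe, so $\partial_s\partial_xf_\rho<0$ there. Its slope therefore falls, by at most $Cz$, while $s_j$ increases. Since $t\ge-x_j$ and $x_j\le s$, its bound (4) increases by at most $Csz$.

Thus $G(X)+G(X')\lesssim W+sz$. In the cube, the other tasks add only $O(\mu+P)=O(W)$. Finally, using $zW>\mu$ and $W^2>\mu s$,
$$\frac{W+sz}{z^2W^2}\le\frac{2}{z\mu}\le\frac{2W_0}{\mu^2}=2T^{4/7}=2B .$$
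This is claim 3.

**Case $M\ge2$.**

*The gap at $X$.* Fix a node $k$ and put $p=p(k)$. If $|\delta_{kp}|\le\lambda_k$, take $\lambda=\lambda_k+\delta_{kp}$. Otherwise take $\lambda=\lambda_k$. In the second situation $p\ne0$, and
$$|\delta_{kp}|\le\delta_{kp}^2/\lambda_k\le W_{k,0p}^2/q_{k0}\le P.$$
In both situations, $0\le\lambda x_{k0}\le2\mu$ and
$$g_{km}-\lambda=-\frac{\mu}{x_{km}}+(\delta_{km}-\delta_{kp}+r_{km})+\delta',\qquad|\delta'|\le P .$$
The three terms contribute at most $\mu$, $O(P+\mu)$ and $P$ to (4). Hence $G_k(X)\lesssim\mu+P$.

The same bound holds if each slope $g_{km}$ is perturbed by at most $\mu/x_{km}$ and each $s_{km}$ is reduced by at most half. Indeed, the first term then lies in $[-2\mu/x_{km},0]$ and contributes at most $2\mu$. We call this the *perturbed bound*.

*The probe.* Let $P=W^2/q>\mu$, where $q=q_{ki}$. By Lemma 3 and $\lambda_k\ge\mu$,
$$\mu\lesssim q_{kp}\le q<W^2/\mu\le\sigma .$$
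This gives claim 2.

Each task $m\in\{i,p\}$ has $s_{km}\le q$, so $x_{km}\ge S_0/2$ for large $T$. If $i=0$, then $x_{k0}=\mu/q\ge\ell$. Taking $\beta\le\min\{1,S_0/4\}$ proves claim 1. It also ensures that no rival's $s_{jm}$ falls by more than half.

On a task $m\in\{i,p\}$, a rival $j$ has $x_{jm}\le q$. For small $\beta$, (F2) shows that its slope changes by at most $C\ell\le\mu/q\le\mu/x_{jm}$. The perturbed bound gives $G_j(X')\lesssim P$.

For node $k$, (7) and (F2) give
$$u_k(X)-u_k(X')\le\ell\,(\mu/x_{kp}+W+Cq).$$
We bound the three terms. First, $\ell q\le\mu$. Second, $\ell W\le\ell^2q+W^2/q\le\mu+P$. Third, $\ell\mu/x_{kp}\lesssim\mu$ if $p$ is a task, while $\ell\mu/x_{k0}=\ell q_{k0}\le\mu$ if $p=0$.

Thus $G(X)+G(X')\lesssim P$. Finally,
$$\frac{P}{\ell^2W^2}=\frac1{q\ell^2}\lesssim\max\Big\{\frac1q,\frac q{\mu^2}\Big\}\lesssim\max\Big\{\frac1\mu,\frac{\sigma}{\mu^2}\Big\}=T^{3/5}=B .$$
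This is claim 3. ∎

### G. Proof of Proposition 3

We may assume that $T$ is sufficiently large.

*Phase I.* The two mean utilities observed for $(k,m)$ are $v_{\rho_{km}}(1)-c_{km}/2$ and $v_{\rho_{km}}(1)-c_{km}$. They determine $c_{km}$ and, by (F3), $\rho_{km}$ through Lipschitz maps. With a large enough constant in Step 1, Gaussian concentration makes all rounded estimates accurate to $W_0/4$, except with probability $O(T^{-2})$. The initial state is then valid. The regret of Step 1 is $O(B\log T)$.

*One probe.* Suppose that the state is valid. The probe does not change any $s_{km}$ of the probing node $k$, so
$$u_k(X)-u_k(X')=\ell\,(c_{kp}-c_{ki})+\sum_m\big[f_{\rho_{km}}(x_{km},s_{km})-f_{\rho_{km}}(x'_{km},s_{km})\big].$$
Node $k$ estimates the left side by a difference of sample means, and evaluates the sum using $\hat\rho$. By (F2) and claims 1 and 2 of Lemma 4, using $\hat\rho$ causes an error of at most
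$$C\ell W_0W^2/\mu\le C\sigma\ell W\le\ell W/16 .$$
The sampling error is at most $\ell W/16$, except with probability $T^{-2}$. After division by $\ell$ and rounding, the estimate of $c_{kp}-c_{ki}$ is within $W/8+1/T\le W/4$ of the truth. The new state is therefore valid.

The probe lasts $O(\log T/(\ell W)^2)$ rounds. By claim 3 of Lemma 4, its regret is $O(B\log T)$. The same bound holds if the horizon interrupts it.

*Total regret.* Each probe halves one of $O(1)$ interval lengths, and only lengths $W\gtrsim\mu$ are halved. So there are $O(\log T)$ probes, with total regret $O(B\log^2T)$. The broadcasts contain $O(\log^2T)$ bits and take $O(\log^3T)$ rounds. Step 4 contributes $O(T\mu)=O(B)$ by Lemma 4.

A union bound over the first possible failure shows that some estimate or transmitted bit is wrong with probability $O(T^{-2}\log^2T)$. This event adds $O(1)$ to the expected regret. Hence $R=O(B\log^2T)$. ∎

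### H. Proof of Proposition 4

Here $B=\sqrt T$ and $W_0^2=\mu$. Lemma 3, equation (7) and the analysis of Phase I remain valid. Fix a task of the barrier equilibrium. We show that $s_k\gtrsim1$ for every node $k$ when $T$ is large.

Suppose that $s_k\le\tau$ for a small constant $\tau$, so that $x_k\ge S_0/2$. Since the range is not wide, either $c_{\min}>0$ or $c_{\max}<1$.

- If $c_{\min}>0$, then (3) and (F2) give $C\tau\ge\hat c_k+\lambda_k-\mu/x_k\ge c_{\min}-2\mu/S_0$.
- If $c_{\max}<1$, take a rival $j$. It has $x_j\le\tau$, and the total is $S\le1+\tau$. Then (3) gives $1-C\tau\le\phi_{\hat\rho_j}(a_j)/S\le c_{\max}+2\mu$.

Each inequality is false for small $\tau$ and large $T$. Thus $s_k\gtrsim1$.

Now (4) with $\lambda=0$ and (7) bound each per-task gap by $2\mu+O(W_0^2/s_k)=O(\mu)$. Adding the regret of Phase I gives $R=O(\sqrt T\log T)$. ∎
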